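\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\bmu}{\bar{\mu}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hc}{\widehat{c}}

\title{\bfseries The Instance-Wise Sample Complexity of\\ Range Searching over Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandit range searching, $n$ arms with unknown means sit on the real line, and an $\eps$-optimal arm must be reported for each of several intervals. Barman, Krishnamurthy and Rahul solved this problem with $O\left(\frac{n}{\eps^2}\log\frac{\tau}{\eps\delta}\right)$ samples, where $\delta$ is the failure probability and $\tau$ is the size of a smallest hitting set of the intervals. Their bound is optimal in the worst case, but it does not depend on the means.

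We give an algorithm that adapts to the means. It replaces $n/\eps^2$ by a sum $H$ of inverse squared gaps, and $\log(\tau/\eps)$ by a \emph{packing entropy} plus a doubly logarithmic term. The entropy measures how $H$ is spread among the intervals. The new bound is never worse than the old one, up to a constant factor, and it also covers exact identification ($\eps=0$).

We also prove a local lower bound, valid for every collection of intervals and around every mean vector in $[1/4,3/4]^n$. It matches the upper bound except for the doubly logarithmic term.
\end{abstract}

\section{Introduction}
A range-maximum query asks for the heaviest point in an interval. Barman, Krishnamurthy and Rahul~\cite{BKR} studied such queries in the multi-armed bandit model: every point is an arm, and its weight is the mean of a distribution that can only be sampled. The task is to report, with probability $1-\delta$, an $\eps$-optimal arm for each interval of a given collection. They showed that $O\left(\frac{n}{\eps^2}\log\frac{\tau}{\eps\delta}\right)$ samples suffice \cite[Theorem 1]{BKR}, where $n$ is the number of arms and $\tau$ is the minimum size of a hitting set of the intervals. They also constructed instances that need this many.

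In those instances every arm is almost optimal for some interval, and the arms are divided evenly among about $\tau/\eps$ separate contests. A given input need not have either property. For example, when products are compared within price ranges, most products may be clearly worse than their competitors, and the close calls may be concentrated in a few ranges. This paper asks how many samples a particular input requires.

\paragraph{Our Contributions and Techniques.}
We use two parameters, defined formally in Section~\ref{sec:prelim}. The \emph{hardness} is $H=\sum_a\Delta_a^{-2}$, where $\Delta_a$ is essentially the smallest margin by which arm $a$ is beaten in an interval, raised to $\eps$ if it is smaller. The \emph{packing entropy} $\Ent$ is easiest to describe for $\eps=0$. Charge the amount $\Delta_a^{-2}$ to the weakest arm that wins an interval in which $a$ loses. Up to a constant factor, $\Ent$ is one plus the Shannon entropy of the resulting distribution on winners. Write $\Delta_{\min}=\min_a\Delta_a$.

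\begin{itemize}
\item[(i)] For every $\eps\ge0$ we give an $(\eps,\delta)$-PAC algorithm, with no prior knowledge of these parameters, whose expected number of samples is
\[
O\left(H\left(\Ent+\log\frac1\delta+\log\log\frac{16}{\Delta_{\min}}\right)\right)\qquad\text{(Theorem~\ref{thm:upper}).}
\]
\item[(ii)] For $\eps>0$ we always have $H\le n/\eps^2$, $\Delta_{\min}\ge\eps$ and $\Ent\le\log(\tau/\eps)+O(1)$, so (i) implies the bound of~\cite{BKR}.\footnote{The bound of~\cite{BKR} holds for every execution. To keep that feature, interleave the two algorithms with confidence parameter $\delta/2$ and stop when either does.} Moreover, $\Ent\le1+\log k$ if only $k$ distinct arms are winners (Proposition~\ref{prop:ent}).
\item[(iii)] Fix any intervals and any weights $\mu\in[1/4,3/4]^n$. Every $(\eps,\delta)$-PAC algorithm, even one designed for $\mu$, draws $\Omega(H(\Ent+\log\frac1\delta))$ samples on some nearby instance whose hardness is still $O(H)$ (Theorem~\ref{thm:lower}, for $\eps\le 1/40$).
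\end{itemize}

The bounds in (i) and (iii) agree up to an absolute constant whenever $\delta\le1/\log(16/\Delta_{\min})$. For larger $\delta$ a doubly logarithmic gap remains. All our results concern scalar weights.

The algorithm estimates the interval maxima at finer and finer scales. The main difficulty is that the confidence needed to discard an arm is unknown when the arm first looks bad. What seems to be one contest at a coarse scale may split into many at a finer one. We therefore re-examine discarded arms at later scales, reusing their old samples, with a confidence that depends on the share of the work done inside each interval. Reuse makes the decisions of the algorithm dependent on its earlier errors. We handle this by a union bound over \emph{markers}, which are placed according to the true gaps and appear only in the analysis. For the lower bound, we hide a better arm in many intervals independently, while making sure that the hardness grows by at most a constant factor.

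\paragraph{Related Work.}
The closest work is~\cite{BKR}. It generalizes the worst-case bounds for a single interval~\cite{EMM,MT} and for skylines~\cite{CSU}. Gap-dependent bounds were obtained by Gabillon et al.~\cite{GGLB} for disjoint groups of arms and by Scarlett, Bogunovic and Cevher~\cite{SBC} for exact identification in overlapping groups. The upper bounds of~\cite{SBC} have the form $\sum_a\Delta_a^{-2}\log\left(\frac n\delta\log\frac1{\Delta_a}\right)$, while their lower bound has the form $\sum_a\Delta_a^{-2}\log\frac1\delta$. For intervals, our theorems identify $\Ent$ as the part of the $\log n$ that has to be paid.

For a single interval we have $\Ent=1$, and sharper results are known. The gap-entropy conjecture~\cite{CL,CLQ}, which concerns the distribution of $H$ across gap \emph{sizes}, was recently settled~\cite{AKL}; see also~\cite{YZZ}. We do not improve these results. An iterated logarithm is known to be unavoidable for exact identification already with two Gaussian arms~\cite{JMNB}.

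Several of our tools have earlier sources. Entropy bounds for geometric problems appear in Afshani, Barbay and Chan~\cite{ABC}. Finding an answer with constant confidence and then verifying it follows Karnin~\cite{Kar}. Our audits resemble the staged challenges of Assadi and Wang~\cite{AW}, and the marker argument is in the spirit of Clarkson and Shor~\cite{CS}. Embedding many independent best-arm problems is also the route to the worst-case lower bounds in~\cite{CSU,BKR}.

\smallskip\noindent
\emph{An Example:} Take one interval containing all the arms, together with $\lfloor\sqrt n\rfloor$ disjoint two-arm intervals. Suppose that each interval is won by a margin of at least $1/10$, and fix $\delta$. The bound of~\cite{BKR} is of order $n\eps^{-2}\log (n/\eps)$, and that of~\cite{SBC} is of order $n\log n$. Theorem~\ref{thm:upper} gives $O(n)$ for every $\eps$.

\section{Notation and Preliminaries}\label{sec:prelim}
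Arm $a\in[n]$ yields independent samples in $[0,1]$ whose unknown mean $\mu_a$ is its \emph{weight}. We number the arms from left to right and identify each interval of the input collection $\cI$ with the set of consecutive arms in it. Intervals with fewer than two arms need no samples. We delete them, and then delete the arms that lie in no interval. Throughout, $\eps\in[0,1)$, $\delta\in(0,1/8]$, logarithms are natural, and implied constants are absolute. When $\eps=0$, we consider only instances in which every interval has a unique heaviest arm.

\begin{definition}[PAC guarantee]
An algorithm is $(\eps,\delta)$-PAC if, on every instance and with probability at least $1-\delta$, it returns arms $\alpha_I\in I$ with $\mu_{\alpha_I}\ge\max_{a\in I}\mu_a-\eps$ for all $I\in\cI$.
\end{definition}

\paragraph{Gaps and Hardness.}
Rank the arms by weight, breaking ties by index. The top two arms of $I$ are its \emph{winner} $w(I)$ and its \emph{runner-up}. Let $M(I)=\mu_{w(I)}$, and let $\gamma(I)$ be the difference between the weights of these two arms. Every arm of $I$ other than $w(I)$ \emph{loses} in $I$.

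Put $\zeta=\eps/50$ and round the weights down to $\bmu_a=\zeta\lfloor\mu_a/\zeta\rfloor$, with $\bmu_a=\mu_a$ if $\eps=0$. The \emph{level} of $I$ is $m(I)=\bmu_{w(I)}$. We call $I$ \emph{tied} if its runner-up also has rounded weight $m(I)$, and \emph{separated} otherwise. Define
\[
\theta_a=\min\{m(I): a\text{ loses in }I\},\qquad \Delta_a=\max\{\eps,\ \theta_a-\bmu_a\},\qquad c_a=\Delta_a^{-2},\qquad H=\sum_a c_a .
\]
An arm that never loses has $\theta_a=\Delta_a=\infty$ and $c_a=0$. Always $\theta_a\ge\bmu_a$. We write $c(X)=\sum_{a\in X}c_a$. Since rounding moves a weight by at most $\zeta$,
\begin{equation}\label{eq:round}
\max\{\eps,M(I)-\mu_a\}\ \text{ and }\ \max\{\eps,m(I)-\bmu_a\}\ \text{ differ by a factor of at most }2 .
\end{equation}

\paragraph{Cores and Packings.}
The \emph{core} of $I$ is $K(I)=\{a\in I\setminus\{w(I)\}:\theta_a=m(I)\}$. It consists of the arms whose narrowest defeat occurs in $I$. A \emph{packing} is a subcollection of $\cI$ in which intervals of the same level are pairwise disjoint. The members of a packing have distinct winners and disjoint cores. Let $\phi(x)=x\log(eH/x)$, with $\phi(0)=0$. On $[0,H]$ this function is increasing, concave and subadditive.

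\begin{definition}[Packing entropy]
Let $\Phi$ be the maximum of $\sum_{I\in\cK}\phi(c(K(I)))$ over all packings $\cK$. The packing entropy is $\Ent=\Phi/H$.
\end{definition}

Given the weights, $\Phi$ can be computed by solving one weighted interval scheduling problem per level. The remaining statements of this section are deterministic and are proved in Appendix~\ref{app:proofs}.

\begin{proposition}\label{prop:ent}
(a) If there are $k$ distinct winners, then $\Ent\le1+\log\min\{k,\,2\tau(1+50/\eps)\}$.

(b) Suppose that no interval is tied. Charge each positive $c_a$ to the winner of an interval whose core contains $a$, and let $L_w$ be the total charged to $w$. Then $\Phi/3\le\sum_w\phi(L_w)\le4\Phi$.
\end{proposition}

\begin{lemma}\label{lem:cover}
Every subcollection $\mathcal J\subseteq\cI$ contains four packings whose cores together cover $\bigcup_{I\in\mathcal J}K(I)$.
\end{lemma}

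The \emph{span} of a set $S$ of arms is $[\min S,\max S]$. The clusters in the next lemma play the role of the slabs in~\cite{BKR}, but the algorithm does not know them.

\begin{lemma}[Clusters]\label{lem:clusters}
The arms with $c_a>0$ can be partitioned into \emph{clusters} $S$, each contained in the core of an interval $I_S$, so that $\sum_S\phi(c(S))\le12\Phi$ and the following holds. If an arm of $S$ loses in $I$, and $w(I)$ lies in the span of $S$, then $I$ and $I_S$ are both tied and have the same level.
\end{lemma}

\begin{lemma}[Pins]\label{lem:pins}
There is a family $\mathcal X$ of sets of arms, with $\sum_{X\in\mathcal X}c(X)\le2H$ and $\sum_{X\in\mathcal X}\phi(c(X))\le13\Phi$, such that the following holds for every $\eta>\eps/46$. Each interval $I$ with $\gamma(I)\le88\eta$ can be given a \emph{pin} $(e,m(I))$, with $e\in I$, so that

(a) the number of distinct pins is at most $4\,|\{X\in\mathcal X:c(X)\ge(89\eta)^{-2}\}|$, and

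(b) $e=w(I)$, unless $I$ is tied and $\theta_{w(I)}=m(I)$.
\end{lemma}

Winners must be sampled too, so we also need the two-sided gap
\[
D_a=\max\Big\{\eps,\ \min_{I\ni a}\big|\mu_a-\max_{b\in I\setminus\{a\}}\mu_b\big|\Big\}.
\]

\begin{lemma}\label{lem:two}
We have $n\le\sum_aD_a^{-2}\le12H$ and $\min_aD_a\ge\Delta_{\min}/2$.
\end{lemma}

\section{Bandit Range Searching with Unknown Gaps}
Our algorithm tries budgets $B$ of doubling size. For each one it calls a subroutine \textsc{Find} to obtain a candidate answer, and then checks that answer with fresh samples. The check alone provides the PAC guarantee. Hence \textsc{Find} only has to succeed with constant probability, and only when $B$ is large enough.

\subsection{Finding a Candidate Answer}
\textsc{Find} (Algorithm~\ref{alg:find}) works in phases $j=1,2,\dots$, where phase $j$ has precision $\eta=2^{-j}$. A phase consists of rounds numbered $z=z_j,z_j+1,\dots,z_j^*$, with
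\[
z_j=\lceil C_0\log(j+1)\rceil,\qquad z_j^*=z_j+\lceil4\log(B\eta^2)\rceil ,
\]
and $C_0$ a large absolute constant. Each arm has one \emph{stream} of samples, shared by all phases and rounds and extended only when necessary. Write $\hmu_a(s)$ for the mean of its first $s$ samples. Arms are examined by the following procedure, in which $y$ is a multiple of $\eta$.

\medskip\noindent\textsc{Test}$(a,y,z)$.
\begin{enumerate}
\item \emph{Screening.} For stages $i=1,\dots,j$: if $\hmu_a(z4^i)<y-2^{1-i}$, reject $a$ and stop.
\item \emph{Audit.} Put $\nu_0=\hmu_a(z4^j)$. For $\ell=1,2,\dots$, let $\nu_\ell$ be the mean of a fresh batch of $8^\ell z4^j$ samples. If $\nu_\ell<\nu_{\ell-1}-3\cdot2^{-\ell}\eta$, the audit \emph{fails} and we stop. Otherwise, if $8^\ell z\ge z_j^*$, declare $a$ \emph{measured}, let $x_a$ be a multiple of $\eta$ nearest to $\nu_\ell$, and stop.
\end{enumerate}
A batch with $8^\ell z\ge z_j^*$ is called \emph{final}. Final batches are expensive, and the earlier batches ensure that they are rarely wasted.

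An interval is \emph{active} until it is \emph{retired} with an answer $\alpha_I$ and a threshold $\sigma_I$. Each active interval has a \emph{floor} $f_I$. Two quantities are kept up to date during a phase:
\begin{itemize}
\item $s_I$ is the maximum of $f_I$ and the second largest value $x_a$ among the measured arms of $I$. If there are fewer than two such arms, then $s_I=f_I$.
\item $\hc_a=4^i$, where $i$ is the highest stage that $a$ has reached in this phase. Initially $\hc_a=0$.
\end{itemize}
\textsc{Find} gives up if it is about to exceed $B$ samples, if it reaches a phase with $4^j>B$, or if Line~\ref{line:alpha} finds no measured arm.

\begin{algorithm}[h]
\small
\caption{\textsc{Find}$(B)$}\label{alg:find}
\begin{algorithmic}[1]
\State Make every interval active, with $f_I=-23$
\For{$j=1,2,\dots$, while some interval is active}
 \State Set $\eta=2^{-j}$. Declare all arms unmeasured and all active intervals \emph{open}
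 \State For each arm set $u_a=\min\big(\{f_I+88\eta: I\ni a\text{ active}\}\cup\{\sigma_I: I\ni a\text{ retired},\ \alpha_I\ne a\}\cup\{\infty\}\big)$
 \For{$z=z_j,\dots,z_j^*$}
  \For{each open $I$, in nondecreasing order of $\max I$} \Comment{scan $I$}
   \For{each $a\in I$ with $u_a>f_I$, from right to left}
    \State Set $y=s_I+6\eta$ if $z=z_j$, and $y=s_I+12\eta$ otherwise
    \State Run \textsc{Test}$(a,y,z)$, unless $a$ is measured or has failed an audit in this round
   \EndFor
  \EndFor
  \State\label{line:close} Close an open $I$ if $z=z_j^*$, or if some active $I'\supseteq I$ satisfies
  \Statex \hfil $s_{I'}\le s_I+14\eta$ \quad and \quad $\sum_{a\in I':\,u_a>f_I}\hc_a\ge Be^{-z/4}$
 \EndFor
 \For{each active $I$}
  \State\label{line:alpha} Let $\alpha_I$ be a measured arm of $I$ with the largest value $x_{\alpha_I}$
  \State If $x_{\alpha_I}\ge s_I+23\eta$ or $23\eta\le\eps$, retire $I$ with $\sigma_I=x_{\alpha_I}-2\eta$. Otherwise set $f_I=x_{\alpha_I}-24\eta$
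 \EndFor
\EndFor
\State\Return $(\alpha_I,\sigma_I)_{I\in\cI}$
\end{algorithmic}
\end{algorithm}

Every phase that is reached has $\eps<46\eta$, and hence $\zeta<\eta$. Let $J=\lceil\log_2(176/\Delta_{\min})\rceil$. For the rest of this subsection assume
\begin{equation}\label{eq:B}
B\ge C_1(\Phi+H\log J),
\end{equation}
where the absolute constant $C_1$ is large compared with $C_0$. In particular, $4^J\le B$.

\paragraph{The Good Event.}
Imagine that the streams, and the audit batches for every triple $(a,j,z)$, are drawn in advance. In phase $j$, call $a$ \emph{$z$-accurate} if $|\hmu_a(z4^i)-\mu_a|\le2^{-i}$ for all $i\le j$, and $|\nu_\ell-\mu_a|\le2^{-\ell}\eta$ for all $\ell\ge1$. By Hoeffding's inequality, for $z\ge z_j$ this fails with probability at most
\[
2je^{-2z}+2\sum_{\ell\ge1}e^{-2^{\ell+1}z}\le e^{-z}.
\]
Accuracy is independent across arms. A $z$-accurate arm never fails an audit in round $z$.

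Given an arm $e$ and a number $y$, list the arms of weight at least $y$ that lie weakly to the right of $e$ as $b_1,b_2,\dots$, nearest first. Call $b_h$ \emph{exposed from $(e,y)$} if at most one of $b_1,\dots,b_{h-1}$ is $z_j$-accurate. Do the same to the left of $e$. The probability that $b_h$ is exposed is at most $h2^{2-h}$, and this event is independent of the samples of $b_h$. Therefore
\begin{equation}\label{eq:exposed}
\E\,\#\{\text{exposed arms}\}=O(1),\qquad \E\,\#\{\text{exposed arms that are not $z$-accurate}\}=O(e^{-z}).
\end{equation}

Next we place the markers. Give arm $a$ the \emph{mass} $D_a^{-2}$. For a multiple $f$ of $\eta$, let $V_f$ be the set of arms with $|\theta_a-f|\le200\eta$ or $|\mu_a-f|\le200\eta$. Go through $V_f$ from left to right, adding up masses. Whenever the sum reaches $Be^{-z/2}$, call the current arm a \emph{$(j,z,f)$-marker} and reset the sum. Every interval whose intersection with $V_f$ has mass at least $Be^{-z/2}$ then contains such a marker. Each arm lies in $O(1)$ of the sets $V_f$. So, by Lemma~\ref{lem:two} and \eqref{eq:B}, there are at most $e^{z/2}$ markers for each pair $(j,z)$, counted over all $f$.

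Finally, let $T_a$ be the largest $s$ with $|\hmu_a(s)-\mu_a|>D_a/4$, or $0$ if there is none. The maximal form of Hoeffding's inequality gives $\Pr\{T_a\ge s\}\le2e^{-sD_a^2/8}$. Hence $Y_a=10^9D_a^{-2}+4T_a$ satisfies $\E Y_a^2=O(D_a^{-4})$.

Let $\cE$ be the event that the following hold for all $j\le J$.
\begin{itemize}
\item[(E1)] Every final batch drawn in phase $j$ has its mean within $\eta/2$ of the arm's weight.
\item[(E2)] $\sum_aY_a^2D_a^2\le B$.
\item[(E3)] Every arm with $D_a\le88\eta$ is $z_j^*$-accurate.
\item[(E4)] For all $z\ge z_j$, all $(j,z,f)$-markers $e$, and all $y\in\{f,f+\eta,\dots,f+109\eta\}$, every arm exposed from $(e,y)$ is $z$-accurate.
\end{itemize}
The budget allows at most $B\eta^2$ final batches in phase $j$. Each is fresh and errs with probability at most $2e^{-z_j^*/2}$. By Lemma~\ref{lem:two}, (E3) concerns at most $B\eta^2$ arms. By \eqref{eq:exposed}, (E4) fails for a given $j$ with probability $O(\sum_{z\ge z_j}e^{z/2}e^{-z})$. These three conditions thus fail with total probability $O(\sum_je^{-z_j/2})$. By Markov's inequality, (E2) fails with probability $O(H/B)$. Our choice of constants gives $\Pr\{\cE\}\ge0.95$.

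\begin{lemma}\label{lem:correct}
Under $\cE$, \textsc{Find} runs for at most $J$ phases, and it gives up only by exhausting its budget. If it returns, then for every $I\in\cI$ and $b\in I\setminus\{\alpha_I\}$,
\begin{equation}\label{eq:margin}
\mu_{\alpha_I}\ge\sigma_I+D_{\alpha_I}/2024\qquad\text{and}\qquad \mu_b\le\sigma_I+\eps-D_b/2024 .
\end{equation}
\end{lemma}

\begin{proof}
We prove by induction that two statements hold at the start of each phase. First, every active interval satisfies
\begin{equation}\label{eq:inv}
46\eta\le M(I)-f_I\le88\eta\qquad\text{and}\qquad\gamma(I)\le88\eta .
\end{equation}
Second, every retired interval is separated, has $\alpha_I=w(I)$, and satisfies $\mu_b\le\sigma_I\le M(I)$ for all its losers $b$. Both statements hold for $j=1$.

Consider a phase at whose start they hold. The winner of an active interval has $D_a\le88\eta$, so $j\le J$ by Lemma~\ref{lem:two}. We record four facts about this phase.

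\smallskip\noindent
(F1) \emph{We have $\mu_a\le u_a\le\theta_a+43\eta$. Also, $f_I$ and $s_I$ are multiples of $\eta$, $s_I$ never decreases, and $f_I\le s_I\le M(I)+\eta$.}

For the upper bound on $u_a$, use an interval that attains $\theta_a$, whether it is active or retired. The rest follows from the induction hypothesis and (E1).

\smallskip\noindent
(F2) \emph{If \textsc{Test}$(a,y,z)$ measures $a$, then $|x_a-\mu_a|\le\eta$, $x_a\ge y-5\eta$ and $\mu_a>y-6\eta$. After $I$ is scanned in round $z$, every $z$-accurate $a\in I$ with $\mu_a\ge s_I+12\eta$ is measured. For $z=z_j$ the same holds with $6\eta$ in place of $12\eta$.}

Passing the screening gives $\nu_0\ge y-2\eta$, and the audit permits a total drop of less than $3\eta$. With (E1) this proves the first sentence. The arms in the other two sentences have $u_a\ge\mu_a>f_I$, and a $z$-accurate arm with $\mu_a\ge y$ passes both parts of the test.

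\smallskip\noindent
(F3) \emph{After the first round, if $I$ is active, $e\in I$ and $y\ge s_I+6\eta$, then every arm of $I$ of weight at least $y$ is exposed from $(e,y)$.}

By (F2), a $z_j$-accurate arm of $I$ of weight at least $y$ is measured and has $x_a>s_I$. By the definition of $s_I$, there is at most one such arm.

\smallskip\noindent
(F4) \emph{For an active $I\ni a$, put $g=\max\{\eta,M(I)-\mu_a\}$. Then $D_a\le88g$. If $a$ is tested in the scan of $I$ in round $z$, and $i$ is the last stage reached, then $4^i\le(176/g)^2$ or $z4^i\le4T_a$. In particular, $\hc_a\le Y_a$. If $a$ is $z$-accurate, then also $4^i\ge(14g)^{-2}$.}

The bound on $D_a$ follows from \eqref{eq:inv} and $\eps<46\eta$. The upper bound on $4^i$ is clear if $g\le176\eta$ or $i=1$. Otherwise $D_a\le g$ and $y-\mu_a\ge g-88\eta\ge g/2$. Since stage $i-1$ was passed, $\hmu_a(z4^{i-1})-\mu_a\ge g/2-2^{2-i}$. Thus $2^{2-i}\ge g/4$ or $z4^{i-1}\le T_a$. For the lower bound, a $z$-accurate arm is rejected at stage $i$ only if $2^{-i}<y-\mu_a\le14g$, and an arm that is not rejected has $i=j$.

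\smallskip
The main step is to show that, when $I$ is closed,
\begin{equation}\label{eq:closed}
\text{every unmeasured arm $a\in I$ has }\mu_a<s_I+20\eta .
\end{equation}
Suppose that $a$ violates this when $I$ is closed in round $z$. By (F2), $a$ is not $z$-accurate. By \eqref{eq:inv}, $D_a\le88\eta$, so (E3) rules out $z=z_j^*$. Hence Line~\ref{line:close} used some $I'\supseteq I$. We have
\[
f_I\le M(I')\le s_{I'}+88\eta\le s_I+102\eta\le f_I+191\eta .
\]
An arm $b$ in the sum of Line~\ref{line:close} is either $w(I')$ or satisfies $f_I-43\eta<\theta_b\le M(I')$. In both cases $b\in V_{f_I}$. By (F4), Cauchy--Schwarz and (E2),
\[
Be^{-z/4}\le\sum_{b\in I'\cap V_{f_I}}Y_b\le\Big(B\sum_{b\in I'\cap V_{f_I}}D_b^{-2}\Big)^{1/2}.
\]
So $I'$ contains a $(j,z,f_I)$-marker $e$. Put $y=s_I+20\eta$, which lies between $s_{I'}+6\eta$ and $f_I+109\eta$. By (F3) applied to $I'$, the arm $a$ is exposed from $(e,y)$. This contradicts (E4), and \eqref{eq:closed} follows.

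Since $s_I$ never decreases, \eqref{eq:closed} still holds at the end of the phase. If $s_I=f_I$, then \eqref{eq:inv} and \eqref{eq:closed} force $w(I)$ to be measured. Otherwise $I$ has two measured arms. In both cases $\alpha_I$ exists, and $x=x_{\alpha_I}$ is at least $s_I$. All other arms of $I$ have weight at most $s_I+20\eta$, so
\[
x-\eta\le\mu_{\alpha_I}\le M(I)\le x+20\eta .
\]

\noindent
Case I: $I$ is retired. Then $\mu_{\alpha_I}\ge\sigma_I+\eta$ and $M(I)-\mu_{\alpha_I}\le21\eta$. Every other $b\in I$ has $\sigma_I+\eps-\mu_b\ge\max\{\eta,M(I)-\mu_b-22\eta\}$. In the notation of (F4), each of these margins is at least $g/23$, which gives \eqref{eq:margin}. If another phase follows, then $I$ was retired because $x\ge s_I+23\eta$. In that case all other arms have weight at most $\sigma_I-\eta$. So $\alpha_I=w(I)$ and $\gamma(I)\ge2\eta>\zeta$, as the induction requires.

\noindent
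Case II: $I$ stays active. Then $s_I>x-23\eta\ge M(I)-43\eta>f_I$. Hence two measured arms have weight at least $M(I)-44\eta$, and $\gamma(I)\le44\eta$. The new floor lies between $23\eta$ and $44\eta$ below $M(I)$. This is \eqref{eq:inv} for precision $\eta/2$.
\end{proof}

\begin{lemma}\label{lem:cost}
With probability at least $0.9$, \textsc{Find}$(B)$ returns an answer that satisfies \eqref{eq:margin}.
\end{lemma}

\begin{proof}
Put $G=\Phi+H\log(BJ/H)$. We show that, under $\cE$, the number of samples requested is at most a random variable of expectation $O(G)$. By \eqref{eq:B}, $G/B$ is as small as we wish, so Markov's inequality and Lemma~\ref{lem:correct} then finish the proof. We use (F1)--(F4) throughout.

\smallskip\noindent\emph{Failed audits.}
Let $4^jW_{a,j,z}$ be the number of samples that the audit $(a,j,z)$ would draw if it fails, and let $W_{a,j,z}=0$ if it would succeed. A failure at batch $\ell$ requires $\nu_{\ell-1}$ or $\nu_\ell$ to be inaccurate. Hence
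\[
\E W_{a,j,z}^2\le\sum_{\ell\ge1}(2\cdot8^\ell z)^2\cdot4e^{-2^\ell z}=O(e^{-z}).
\]
An arm audited in phase $j$ has $4^j\le Y_a$ by (F4). So failed audits cost at most $\sum_aY_a\sum_j\sum_{z\ge z_j}W_{a,j,z}$. By Cauchy--Schwarz, the expectation of this sum is $O(\sum_aD_a^{-2})=O(H)$.

\smallskip\noindent\emph{Successful audits.}
In phase $j$, each active interval has a pin by Lemma~\ref{lem:pins}. Fix a pin $(e,m)$ and a multiple $s$ of $\eta$. Consider the arms that are measured while an interval $I$ with this pin is being scanned and $s_I=s$. By (F1) and \eqref{eq:inv}, only $O(1)$ values of $s$ can occur for each pin. All these arms have $x_a>s$. Thus, when one of them is measured, the current interval contains at most one of its predecessors.

We claim that the first round produces at most four such arms. An arm $a\ge e$ lies in all later intervals with this pin, by the order of the scans. So there are at most two arms of this kind. Suppose instead that $a<e$ is measured in the scan of $I$. Each arm $b\in(a,e]$ has by then been measured, or has failed an audit, or has been rejected with some $y\le s+6\eta$, or has $\mu_b\le u_b\le f_I\le s$. No such arm can be measured later in this round with $y=s+6\eta$: a rejection would be repeated on the same samples, and the last case is excluded by (F2). So the arms to the left of $e$ are measured from right to left. The interval of each contains all the earlier ones, and there are again at most two.

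In later rounds, a measured arm has $\mu_a>s+6\eta$ by (F2), so it is exposed from $(e,s+6\eta)$ by (F3). By \eqref{eq:exposed}, the expected number of such arms is $O(1)$.

A successful audit costs $O(z_j^*4^j)$ samples, and $z_j^*=O(\log(eBJ/4^j))$. If phase $j$ has $P_j$ pins, then Lemma~\ref{lem:pins} gives
\begin{equation}\label{eq:pins}
\sum_jP_jz_j^*4^j\le4\sum_{X\in\mathcal X}\ \sum_{j\le J:\,4^j\le89^2c(X)}z_j^*4^j=O\Big(\sum_{X\in\mathcal X}c(X)\log\frac{eBJ}{c(X)}\Big)=O(G).
\end{equation}

\smallskip\noindent\emph{Streams.}
Call a test of $a$ in the scan of $I$ \emph{ordinary} if $a$ loses in $I$, or if $I$ is tied and $\theta_a=m(I)$. In every other test, $a$ is the arm of a pin. Such a test reads at most $z_j^*4^j$ samples of the stream, and \eqref{eq:pins} pays for these.

In an ordinary test $m(I)\ge\theta_a$, so
\begin{equation}\label{eq:ord}
\theta_a-88\eta\le f_I<u_a\le\theta_a+43\eta .
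\end{equation}
Hence the quantity $g$ in (F4) is $\Theta(\max\{\eta,\Delta_a\})$. Put $c_a^{(j)}=\min\{c_a,4^j\}$. By (F4), the test reads a prefix of the stream of length at most $O(zc_a^{(j)})+4T_a$. If $a$ is $z$-accurate, it also leaves $\hc_a=\Omega(c_a^{(j)})$. Streams are reused, so $4T_a$ is paid only once per arm. These terms have total expectation $O(H)$.

Let $N(a)$ consist of $a$ and, on each side of $a$, the two nearest arms of rounded weight at least $\theta_a$ (or as many as exist). Fix a cluster $S$, a phase $j$ and a round $z$. Let $U$ be the set of arms $a\in S$ that have an ordinary test in round $z+1$, say in the scan of $I_a$, and for which all of $N(a)$ is $z$-accurate. We claim that
\begin{equation}\label{eq:U}
\sum_{a\in U}c_a^{(j)}=O(Be^{-z/4}).
\end{equation}

Consider the end of round $z$. Each $a\in U$ was tested in the scan of $I_a$ in that round, so $\hc_a=\Omega(c_a^{(j)})$. We find an active $I_a'\supseteq I_a$ that contains $\min S$ or $\max S$ and satisfies $s_{I_a'}\le s_{I_a}+14\eta$. If $I_a$ contains one of these two arms, take $I_a'=I_a$.

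Otherwise $I_a$ lies within the span of $S$, and so within $I_S$. Then $I_a$ and $I_S$ are both tied and of level $\theta_a$. This follows from Lemma~\ref{lem:clusters} if $a$ loses in $I_a$, and from $\bmu_a=\theta_a$ and $a\in K(I_S)$ if it does not. Being tied, $I_S$ is still active. The interval $I_a$ contains $a$ and two arms of rounded weight $\theta_a$, so it contains two such arms from $N(a)$. Either both are measured, or (F2) applies to one that is not. In both cases $s_{I_a}\ge\theta_a-12\eta$. Since $s_{I_S}\le\theta_a+2\eta$, we may take $I_a'=I_S$.

Now group the arms of $U$ by $\lceil u_a/\eta\rceil$ and by an end of $S$ that $I'_a$ contains. By \eqref{eq:ord} there are $O(1)$ groups. In one group, let $a$ be the arm farthest from that end. Every member $b$ of the group lies in $I_a'$. It also has $u_b>f_{I_a}$, because $f_{I_a}$ is a multiple of $\eta$. Since $I_a$ was not closed in round $z$, the values $\hc_b$ of the group sum to less than $Be^{-z/4}$. This proves \eqref{eq:U}.

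Put $z_S=z_J+\lceil4\log(BJ/c(S))\rceil$. By reuse, the ordinary tests of arms of $S$ in rounds $z\le z_S$, over all phases together, cost $O(z_Sc(S))$. By \eqref{eq:U}, the later rounds add at most a constant times
\[
\sum_{j\le J}\sum_{z\ge z_S}(z+1)\Big(Be^{-z/4}+\sum_{a\in S}c_a\,\mathbf 1\{\text{some arm of $N(a)$ is not $z$-accurate in phase $j$}\}\Big).
\]
Each indicator has mean at most $5e^{-z}$, so this expression has expectation $O(z_Sc(S))$. Finally, $\sum_Sz_Sc(S)=O(G)$ by Lemma~\ref{lem:clusters}.
\end{proof}

\subsection{Algorithm for Range Searching}
An output of \textsc{Find} amounts to the claims $\mu_{\alpha_I}\ge\sigma_I$ and $\mu_b\le\sigma_I+\eps$, for all $I\in\cI$ and $b\in I\setminus\{\alpha_I\}$. If they are true, then every $\alpha_I$ is $\eps$-optimal. Algorithm~\ref{alg:main} checks them one arm at a time.

\begin{algorithm}[h]
\small
\caption{$(\eps,\delta)$-PAC algorithm for bandit range searching}\label{alg:main}
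\begin{algorithmic}[1]
\For{$t=1,2,\dots$}
 \State Set $B=2^tn$ and $\delta_t=\delta/(2t^2)$. Run \textsc{Find}$(B)$ on new samples. If it gives up, go to the next $t$
 \For{each arm $a$}
  \For{$i=1,2,\dots$}
   \State Let $\nu$ be the mean of $\lceil4^i\log(4i^2/\delta_t)\rceil$ fresh samples of $a$
   \State If every number in $[\nu-2^{-i},\nu+2^{-i}]$ satisfies all claims on $\mu_a$, \emph{confirm} $a$ and leave this loop
  \EndFor
 \EndFor
 \State Abandon the check as soon as it would exceed $B$ samples. If all arms are confirmed, \Return $(\alpha_I)_{I\in\cI}$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:main} is $(\eps,\delta)$-PAC. On every instance, its expected number of samples is
\[
O\left(H\left(\Ent+\log\frac1\delta+\log\log\frac{16}{\Delta_{\min}}\right)\right).
\]
\end{theorem}

\begin{proof}
Condition on the output of \textsc{Find} in iteration $t$. If some claim is false, fix one arm with a false claim. That arm is confirmed only if, for some $i$, its $i$th batch errs by more than $2^{-i}$. This has probability at most $\sum_i2(\delta_t/4i^2)^2\le\delta_t$. No union bound over the arms is needed. A wrong answer is therefore returned with probability at most $\sum_t\delta_t\le\delta$.

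Let $B^*=C_2(\Phi+H\log(J/\delta))$ for a large constant $C_2$, and consider an iteration with $B\ge B^*$. By Lemma~\ref{lem:cost}, \eqref{eq:margin} holds with probability at least $0.9$. In that case, every batch with $2^{1-i}\le D_a/2024$ confirms $a$ with probability at least $0.99$. Consecutive batch sizes grow by a factor of at most $8$. So the complete check needs
\[
O\Big(\sum_aD_a^{-2}\log(Jt/\delta)\Big)=O(H\log(Jt/\delta))
\]
samples in expectation. Since $H\le n\Delta_{\min}^{-2}$, we have $t\le\log_2(B/H)+2J$. The expectation is thus at most $B/10$ when $C_2$ is large.

Hence each iteration with $B\ge B^*$ ends the algorithm with probability at least $3/4$. An iteration draws at most $2B$ samples, and $n\le12H$. So the algorithm stops almost surely, after $O(B^*)$ samples in expectation.
\end{proof}

\section{Lower Bound for Bandit Range Searching}
An algorithm designed for one weight vector $\mu$ can start by checking the right answer for $\mu$, and thereby avoid the entropy term on that vector. We show that it cannot do so on all nearby vectors. The nearby vectors are required to have hardness $O(H)$, so the bound does not come from making the gaps smaller.

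In this section $\eps\le1/40$, $\mu\in[1/4,3/4]^n$, and $\cI$ is arbitrary. Unprimed quantities refer to $\mu$, primed ones refer to a vector $\mu'$, and $k$ is the number of distinct winners under $\mu$.

\begin{definition}[Neighbors]
A weight vector $\mu'$ is a \emph{neighbor} of $\mu$ if it differs from $\mu$ in at most $2k$ coordinates, $\mu_a\le\mu_a'\le\min\{\mu_a+5\Delta_a,\,0.9\}$ for all $a$, and $H'\le10^6H$.
\end{definition}

\subsection{Constructing the Neighbors}
We first bound the effect that raising some arms has on the hardness.

\begin{lemma}\label{lem:raise}
Let $\mu'$ be obtained by raising the arms of a set $P$. Suppose that each $p\in P$ has a number $d_p>0$ such that $\max\{\eps,|\mu'_p-\max_{b\in R\setminus\{p\}}\mu_b'|\}\ge d_p$ for all $R\in\cI$ containing $p$. Then $H'\le H+12\sum_{p\in P}d_p^{-2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:round}, each $p\in P$ has $\Delta_p'\ge d_p/2$. Consider an arm $a\notin P$ with $\Delta_a'<\Delta_a$, and let $R_a$ attain $\theta_a'$. Under $\mu$, the arm $a$ must have won $R_a$. So the new winner of $R_a$ is some $p\in P$, and $\Delta'_a\ge d_p/2$ by \eqref{eq:round}.

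Suppose that two such arms $a$ and $b$ have the same $p$ and lie on the same side of it, with $a$ nearer. Then $a$ loses in $R_b$ under $\mu$. This gives $\theta_a\le\bmu_b\le\bmu_p'=\theta_a'$, contradicting $\Delta_a'<\Delta_a$. Each $p$ thus accounts for at most three arms, and each of them contributes at most $4d_p^{-2}$ to $H'$.
\end{proof}

For a packing $\cK$ with nonempty cores, a \emph{pattern} $\xi$ chooses $\xi_I\in K(I)\cup\{\bot\}$ for each $I\in\cK$. We decode an answer $(\alpha_I)$ by setting $\widehat\xi_I=\alpha_I$ if $\alpha_I\in K(I)$, and $\widehat\xi_I=\bot$ otherwise. Call $\cK$ \emph{decodable} if there are neighbors $\mu^\xi$, one for each pattern, with two properties:
\begin{itemize}
\item every correct answer for $\mu^\xi$ decodes to $\xi$;
\item changing $\xi_I$ from $\bot$ to $a$ changes only coordinate $a$, which rises from $\mu_a$.
\end{itemize}

\begin{lemma}\label{lem:decode}
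Every packing $\cK$ with nonempty cores can be partitioned into at most $769$ decodable packings.
\end{lemma}

\begin{proof}
Call an arm $b$ a \emph{rival} of $I\in\cK$ if $b=w(I)$, or if $b=w(R)$ for some $R\in\cI$ that meets $I$ and has $m(I)\le m(R)<\theta_{w(I)}$.

Each arm is a rival of at most three members of $\cK$. To see this, suppose that $b$ is a rival of $I_1$ and $I_2$, with $b<w(I_1)<w(I_2)$. Let $R$ be an interval won by $b$ that meets $I_2$. Then $w(I_1)$ lies in $R\cup I_2$ and loses there. Both intervals have level at most $\bmu_b$, so $\theta_{w(I_1)}\le\bmu_b$. This contradicts the definition of a rival. The other side of $b$ is symmetric, and at most one member of $\cK$ is won by $b$.

Let $r_I$ be the minimum of $\Delta_a$ over the core and the rivals of $I$. Since cores are disjoint,
\begin{equation}\label{eq:room}
\sum_{I\in\cK}r_I^{-2}\le4H .
\end{equation}
In both cases below we raise at most two arms for each $I$, and Lemma~\ref{lem:raise} applies with $d_p=r_I/50$. By \eqref{eq:room}, this gives $H'\le10^6H$. The other conditions on neighbors follow directly from the stated weights.

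\smallskip\noindent
Case I: the intervals with $r_I<50\eps$. Here $d_p\le\eps$, so the hypothesis of Lemma~\ref{lem:raise} is automatic. Draw an arc from $I$ to $I'$ if $w(I)\in K(I')$. A digraph with out-degrees at most $d$ is $(2d+1)$-colorable, so three colors suffice. Refine this coloring by $m(I)/\zeta\bmod250$, obtaining $750$ classes. Distinct levels within a class differ by at least $5\eps$.

Fix a class. For each $I$ in it, raise $w(I)$ to $m(I)+2\eps$. If $\xi_I\ne\bot$, also raise $\xi_I$ to $m(I)+4\eps$. By the coloring, no arm is raised twice. Suppose that an arm raised for $I'\ne I$ lies in $I$. It loses in $I$ under $\mu$, so $m(I')\le m(I)$. Equality is impossible in a packing. Hence $m(I')\le m(I)-5\eps$, and the raised arm stays below $m(I)$. The only correct answer for $I$ is therefore $\xi_I$, or $w(I)$ if $\xi_I=\bot$.

\smallskip\noindent
Case II: the intervals with $r_I\ge50\eps$. Every rival or core arm $b$ of $I$ now has $\theta_b\ge\bmu_b+r_I$. Let $Q(I)$ be the set of winners of the intervals $R$ that meet $I$ and have $m(I)\le m(R)<m(I)+r_I$. All these arms are rivals of $I$. If two of them were on the same side of $w(I)$, the nearer one would lose in $I$ or in the interval of the farther one. It would then have $\theta_b<\bmu_b+r_I$, which is impossible. So $Q(I)$ consists of $w(I)$ and at most two other arms.

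Consequently, one of the numbers $m(I)+ir_I/12$, for $i=1,2,3$, is at distance at least $r_I/24$ from $\bmu_b$ for all $b\in Q(I)$. Call it $v_I$. Then $|v_I-\mu_b|\ge r_I/25$ for all $b\in Q(I)$.

Draw an arc from $I$ to $I'\neq I$ if $Q(I)$ meets $Q(I')\cup K(I')$. The out-degrees are at most $9$, so $19$ colors suffice. Fix a color class, and for each $I$ in it with $\xi_I\ne\bot$ raise $\xi_I$ to $v_I$.

Consider any $R\in\cI$. Call a raised arm $p=\xi_I\in R$ \emph{high} if $m(R)<m(I)+r_I$. For a high arm, either $p=w(R)$, or $p$ loses in $R$ and so $m(R)\ge m(I)$. In both cases $w(R)\in K(I)\cup Q(I)$. By the coloring, $R$ has at most one high arm.

A raised arm $\xi_{I'}\in R$ that is not high stays at least $3r_{I'}/4$ below $m(R)$, and it differs from $w(R)$. A high arm $\xi_I$ has its new weight at distance at least $r_I/25$ from $M(R)$, and above $M(R)$ if $\xi_I=w(R)$. This verifies the hypothesis of Lemma~\ref{lem:raise}.

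Finally take $R=I$. If $\xi_I\ne\bot$, then this arm is high and wins by at least $r_I/25>\eps$. If $\xi_I=\bot$, then every arm of $K(I)$ trails $w(I)$ by at least $r_I-\zeta>\eps$. So the class is decodable.
\end{proof}

\subsection{Bounding the Number of Samples}
We use the following change-of-measure inequality \cite[Lemma 1]{KCG}. Suppose that two Bernoulli instances differ only in arm $a$, and that an algorithm stops almost surely on both. Let $N_a$ be its number of samples from $a$. If an event determined by the execution has probability $p$ under the first instance and $q$ under the second, then
\[
\E[N_a]\,\mathrm{kl}(\mu_a,\mu_a')\ge\mathrm{kl}(p,q).
\]
Here the expectation is under the first instance, and $\mathrm{kl}$ is the binary relative entropy.

\begin{theorem}\label{thm:lower}
Let $\eps\le1/40$ and $\delta\le1/8$. For every collection $\cI$, every $\mu\in[1/4,3/4]^n$ and every $(\eps,\delta)$-PAC algorithm, there is a neighbor $\mu'$ of $\mu$ such that, on Bernoulli arms with means $\mu'$, the algorithm draws
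\[
\Omega\left(H\left(\Ent+\log\frac1\delta\right)\right)
\]
samples in expectation.
\end{theorem}

\begin{proof}
Let $N^*$ be the supremum of the expected number of samples over all neighbors. We may assume that it is finite. Fix a decodable packing $\cK$ and write $L_I=c(K(I))$. Choose the entries of a pattern independently: $\xi_I=\bot$ with probability $1/2$, and $\xi_I=a$ with probability $c_a/(2L_I)$ for $a\in K(I)$. Denote this distribution by $\pi$.

If $\xi_I=\bot$ and $a\in K(I)$, let $\xi+a$ be the pattern obtained by setting $\xi_I=a$. Let $q(\xi,a)$ be the probability that the answer on $\mu^{\xi+a}$ decodes to $\xi$. Such an answer is wrong, so $q(\xi,a)\le\delta$. On $\mu^\xi$ the same event has probability at least $7/8$.

The two instances differ only in arm $a$, and its two means lie in $[1/4,0.9]$. Their relative entropy is at most $12(5\Delta_a)^2=300/c_a$. For $p\ge7/8$ and $q\le1/8$ we have $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2\ge\frac12\log(1/q)$. Applying the change-of-measure inequality to each arm and averaging over $\xi$, we obtain
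\begin{equation}\label{eq:info}
600N^*\ge\E_{\xi\sim\pi}\sum_{I:\,\xi_I=\bot}\ \sum_{a\in K(I)}c_a\log\frac1{q(\xi,a)} .
\end{equation}

We use \eqref{eq:info} in two ways. First, $q(\xi,a)\le\delta$ gives $600N^*\ge\frac12\sum_IL_I\log(1/\delta)$. By Lemmas~\ref{lem:cover} and~\ref{lem:decode}, some decodable packing has $\sum_IL_I\ge H/(4\cdot769)$. Hence $N^*=\Omega(H\log(1/\delta))$.

Second, observe that $\pi(\xi+a)=\pi(\xi)c_a/L_I$. For a fixed true pattern, overlooking different raised arms leads to different decoded patterns, so these errors are disjoint events. Therefore
\[
\E_{\xi\sim\pi}\sum_{I:\,\xi_I=\bot}\ \sum_{a\in K(I)}\frac{c_a}{L_I}\,q(\xi,a)\le\delta .
\]
The inequality $\log x\le x-1$ gives $\log(1/q)\ge\log(eH/L_I)-qH/L_I$. Substituting this into \eqref{eq:info} yields
\[
600N^*\ge\frac12\sum_{I\in\cK}\phi(L_I)-\delta H .
\]
By Lemma~\ref{lem:decode}, some decodable packing makes the sum at least $\Phi/769$. We already know that $H=O(N^*)$, so $N^*=\Omega(\Phi)$.
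\end{proof}

\section{Conclusion and Future Work}
The local sample complexity of bandit range searching is of order $H(\Ent+\log\frac1\delta)$, up to an additive $O(H\log\log(16/\Delta_{\min}))$. The hitting-set bound of~\cite{BKR} is the worst case of this expression.

We have not determined the exact form of the doubly logarithmic term. A natural candidate combines the packing entropy with the gap entropy of~\cite{CL}. Two extensions also remain open: the vector-valued weights of~\cite{BKR}, and ranges in higher dimensions. The second would need substitutes for our pins and markers, both of which rely on the order of the line.

\appendix
\section{Missing Proofs from Section~\ref{sec:prelim}}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:ent}}
(a) Since $\phi$ is concave and increasing, a packing with $p$ members has value at most $H\log(ep)$. Its members have distinct winners, so $p\le k$. An interval hit by a given point contains the nearest arm on the left or on the right of that point. Hence a packing has at most $2\tau$ members per level, and there are at most $1+50/\eps$ levels.

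(b) List the winners of one level from left to right. No interval is tied, so an interval of this level contains only one of them. Thus $K(I)$ is charged only to $w(I)$ and to the two adjacent winners in the list. Subadditivity gives $\Phi\le3\sum_w\phi(L_w)$.

Conversely, the arms charged to $w$ lie in the cores of two intervals won by $w$: those that reach farthest to the left and to the right. Fixing one of these two directions, and taking every second winner of each list, produces a packing. The four packings obtained in this way show that $\sum_w\phi(L_w)\le4\Phi$. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}
Take an inclusion-minimal subcollection of $\mathcal J$ with the same union of cores. Each of its members has a \emph{private} arm, which lies in its core and in no other chosen core. Consider the chosen intervals of one level that contain a given arm $e$. Suppose that three of them have their private arms weakly on the same side of $e$. The interval with the farthest private arm contains the other two private arms, and at most one of these is its winner. The remaining one lies in its core, a contradiction.

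So each arm lies in at most four chosen intervals of each level. The intervals of each level can therefore be greedily split into four pairwise disjoint families. \qed

\subsection{Proof of Lemma~\ref{lem:clusters}}
Apply Lemma~\ref{lem:cover} to the separated intervals. Assign each arm in the union of their cores to one chosen core that contains it. Split the arms assigned to $I$ into two clusters, one on each side of $w(I)$, and set $I_S=I$ for both. These clusters contribute at most $8\Phi$. All remaining arms with $c_a>0$ lie in cores of tied intervals. Assign them in the same way, without splitting. This contributes at most $4\Phi$.

Now suppose that $a\in S$ loses in $I$, and that $w(I)$ lies in the span of $S$. Then $\theta_a\le m(I)\le m(I_S)=\theta_a$. So the levels agree, and $a\in K(I)$. If $I_S$ were separated, every arm in the span of $S$ would have rounded weight below $m(I_S)$, which fails for $w(I)$. Hence $I_S$ is tied. By construction, $a$ then lies in the core of no separated interval, so $I$ is tied too. \qed

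\subsection{Proof of Lemma~\ref{lem:pins}}
For each level, choose a largest family of pairwise disjoint tied intervals. Together these form a packing $\cK_0$. Let $\mathcal X$ consist of the clusters and the cores of $\cK_0$, counted with multiplicity. The two bounds on $\mathcal X$ follow from Lemma~\ref{lem:clusters}.

\smallskip\noindent\emph{Tied intervals.}
For intervals, the smallest hitting set and the largest disjoint family have the same size. So $|\cK_0|$ pairs $(e,m)$ provide pins for all tied intervals. To obtain (b), give a tied interval with $\theta_{w(I)}>m(I)$ the pin $(w(I),m(I))$ instead. Among such intervals of level $m$ through a given $e$, there is at most one winner weakly on each side of $e$. Otherwise the nearer winner would lose in an interval of level $m$. So the tied intervals use at most $3|\cK_0|$ pins. The core of a tied interval contains its runner-up $b$, and $c_b=\eps^{-2}\ge(89\eta)^{-2}$. Hence every core of $\cK_0$ is counted in (a).

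\smallskip\noindent\emph{Separated intervals.}
Give a separated $I$ with $\gamma(I)\le88\eta$ the pin $(w(I),m(I))$. Its runner-up $b$ has $\Delta_b\le89\eta$, so the cluster $S$ of $b$ is counted in (a). By Lemma~\ref{lem:clusters}, $w(I)$ is outside the span of $S$. It remains to show that at most two distinct winners arise in this way on each side of $S$.

Suppose that $w_1<w_2<w_3<\min S$ arise, from intervals $I_1,I_2,I_3$. Let $b_1\in S$ be the runner-up of $I_1$. The interval $I_2$ is separated and contains $w_3$, and an arm of $S$ loses in $I_3$. Therefore $\bmu_{w_2}>\bmu_{w_3}\ge m(I_S)\ge\bmu_{b_1}$. But $w_2\in I_1\setminus\{w_1\}$, so $b_1$ cannot be the runner-up of $I_1$. The right side is symmetric. \qed

\subsection{Proof of Lemma~\ref{lem:two}}
The first inequality holds because $D_a\le1$. Let $I$ attain the minimum in the definition of $D_a$. If $a$ loses in $I$, then $D_a\ge\Delta_a/2$ by \eqref{eq:round}. If $a$ wins $I$ and $b$ is the runner-up, then $D_a\ge\Delta_b/2$. In the second case $a$ is the nearest arm on one side of $b$ that outranks $b$, so each $b$ is used in this way at most twice. The remaining two inequalities follow. \qed

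\end{document}
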